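# Running-Sum Ratio Consensus on Directed Rings with Packet-Dropping Links: Singular and Absolutely Continuous Limiting Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ratio consensus with running sums, each node maintains two variables whose ratio converges to the average despite packet drops. The variables themselves keep fluctuating. This paper asks whether their limiting distribution has a density. We consider a directed ring of $n\ge3$ nodes, in which every node reliably retains a fraction $\theta\in(0,1)$ of its value and every link delivers independently with probability $q\in(0,1)$. We show that the limiting distribution of a node's denominator variable has no atoms. For fixed $n$ and $\theta$, it is singular when $q$ is close enough to $0$ or to $1$. In contrast, it is absolutely continuous for every $(\theta,q)$ in a given compact subset of $(0,1)^2$ once the ring is large enough. No arithmetic condition is imposed on $\theta$, and there is no exceptional set of parameters. On a large ring the distribution therefore changes type at least twice as $q$ varies, although all its moments are rational functions of $q$.

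## I. Introduction

Distributed averaging is a basic step in sensor fusion, resource coordination and distributed optimization. Over directed networks it can be carried out by running two linear iterations in parallel and letting each node take the ratio of its two values [1]. Domínguez-García, Hadjicostis and Vaidya [2] made this method robust to packet drops by having nodes broadcast running sums, so that a delivered packet makes up for all earlier losses on its link; see also [3].

The simulations in [2] show two erratic signals whose ratio settles down. The analysis there proves that their first and second moments converge, and points out that this does not make the signals converge. In this paper we study the distribution of these signals. After any finite time a node's value has finitely many possibilities. In the limit it could remain discrete, concentrate on a set of measure zero, or acquire a density. We show that all three occur on directed rings with the weights of [2].

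Informally, two rates compete. Packet drops inject randomness, and averaging erases it. When drops are very rare, or deliveries are very rare, erasure wins and the distribution is singular. On a large ring with a fixed drop probability, order $n$ bits are injected per step and erasure is slow. We then find, at every small scale, many independent modifications of the drop history that each move the node's value by about that scale. These produce a density.

Subsequent work on ratio consensus has identified the almost sure rate of convergence with a gap between Lyapunov exponents [4], including for running sums [5]. The authors of [6] study the distribution of the final *ratio* when losses are not compensated; with running sums that ratio is deterministic. Stationary mass distributions on rings have also been studied in statistical physics [7], for discrete masses or continuously distributed transfers. Here mass is continuous and all randomness consists of coin flips. We are not aware of earlier work on the regularity of the distribution considered here.

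The closest methods come from fractal geometry. Varjú [8] proved absolute continuity of Bernoulli convolutions for a class of algebraic parameters. Kittle [9] and Kittle and Kogler [10] gave criteria for Furstenberg measures on the projective line and for self-similar measures, in terms of entropy, contraction and exponential separation. We borrow their strategy of extracting small independent increments from blocks of geometrically decreasing length. Lindenstrauss and Varjú [11] rely instead on a spectral gap for rotations. More recent work treats further Furstenberg measures [12], projections of self-similar and planar self-affine measures [13], [14], and the dimension of line projections of self-affine measures [15].

We know of no criterion that covers the present system. Its matrices are singular and nonconformal, their size grows with $n$, and for arbitrary real $\theta$ we have no separation estimate. The main new step is an entropy bound that needs no separation: it comes from the first and second moments of the iteration and a dimension count. We combine it with a bound on the contraction rate based on the noncolliding-particle formula of Karlin and McGregor [16].

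Section II gives the model. Section III constructs the limiting distribution and states the main result. Section IV establishes the moment, entropy and contraction estimates, and Section V proves the main result. Section VI concludes.

## II. Preliminaries

### A. Network Communication Model

The nodes are indexed by $\mathbb Z_n$, and link $j$ goes from node $j$ to node $j+1$. Let $x_j[k]=1$ if link $j$ delivers at step $k$, and $x_j[k]=0$ otherwise. These indicators are independent and equal one with probability $q\in(0,1)$.

A node never loses the share it keeps for itself, as in the algorithm proposed in [2, Sec. III]. We do not treat the variant with self-packet drops used in the moment calculations of [2].

### B. Running-Sum Iterations

Fix $\theta\in(0,1)$; the weights of [2] correspond to $\theta=1/2$. Node $j$ starts from $z_j[0]=1$ and broadcasts $(1-\theta)\sum_{i\le k}z_j[i]$ at step $k$. Its new value is $\theta z_j[k]$ plus the increase in the running sum received from node $j-1$. Writing $b_j[k]$ for the mass sent on link $j$ but not yet received, we have

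$$
\begin{aligned}
u_j[k]&=b_j[k]+(1-\theta)z_j[k],\\
z_{j+1}[k+1]&=\theta z_{j+1}[k]+x_j[k]u_j[k],\\
b_j[k+1]&=(1-x_j[k])u_j[k],
\end{aligned}\tag{1}
$$

with $b_j[0]=0$. The numerator $y_j[k]$ follows the same recursion, started from the values whose average $\bar v$ is sought.

Mass thus lives on $2n$ *sites*, the nodes and buffers, in the cyclic order $N_1,B_1,\dots,N_n,B_n$. The same symbols denote the corresponding unit vectors. A *state* is a nonnegative vector of total mass $n$, and (1) reads $a_{k+1}=K_{x[k]}a_k$ with $K_x$ column stochastic.

The *lossless* matrix $K_{\mathbf 1}$ empties all buffers. Its restriction $P$ to the nodes is doubly stochastic, with eigenvalues

$$
\lambda_m=\theta+(1-\theta)e^{2\pi im/n},\qquad |\lambda_m|^2=1-4\theta(1-\theta)\sin^2(\pi m/n).\tag{2}
$$

For any vector $a$, with $u_j$ computed from $a$ as in (1),

$$
K_{\mathbf 1}K_xa=K_{\mathbf 1}K_{\mathbf 0}a+(1-\theta)\sum_jx_ju_j\,(N_{j+2}-N_{j+1}).\tag{3}
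$$

### C. Notation

For a row vector $f$, let $\operatorname{osc}f=\max f-\min f$. For a column stochastic matrix $M$, let $\delta(M)$ be half the largest $\ell^1$ distance between two columns. This coefficient is submultiplicative. It satisfies $\operatorname{osc}(fM)\le\delta(M)\operatorname{osc}f$, and $\|Mw\|_1\le\delta(M)\|w\|_1$ when $w$ has zero sum.

Logarithms are to base two, $H$ denotes entropy, and $h(q)$ is the binary entropy function. The information inequalities we use can be found in [17].

## III. Limiting Distribution of the Iterations

Let $x^1,x^2,\dots$ be independent delivery vectors. Since $\delta(K_{\mathbf 1}^n)<1$, the limit

$$
a_\infty=\lim_{k\to\infty}K_{x^1}K_{x^2}\cdots K_{x^k}a\tag{4}
$$

exists almost surely and does not depend on the state $a$. Reversing the order of the factors shows that $a_k$ converges in distribution to $a_\infty$, whose law is stationary and invariant under rotations of the ring.

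Let $\mu$ be the limiting distribution of $z_j[k]$. The state of $y-\bar vz$ has zero sum and therefore tends to zero, so $\mu$ also determines the limiting distribution of $y_j[k]$.

***Main Result:*** *Let $n\ge3$ and $\theta,q\in(0,1)$.*

1. *The distribution $\mu$ has no atoms (Theorem 1).*
2. *For fixed $n$ and $\theta$, it is carried by a set whose Hausdorff dimension tends to zero as $q\to0$ and as $q\to1$ (Theorem 2).*
3. *For every $\kappa\in(0,1/2)$ there is $n_0(\kappa)$ such that $\mu$ is absolutely continuous whenever $n\ge n_0(\kappa)$ and $\theta,q\in[\kappa,1-\kappa]$ (Theorem 3).*

### A. Examples

Take $\theta=1/2$. For $n=2$, the matrix $P$ has rank one. Two consecutive lossless steps then erase the past, so $\mu$ is purely atomic. Thus the assumption $n\ge3$ is needed.

For $n\ge n_0(0.01)$, the distribution has a density for every $q\in[0.01,0.99]$. On the same ring it is singular, without atoms, for $q$ sufficiently close to either endpoint.

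No individual moment reveals this change. By (4), $\mathbf E[(a_\infty/n)^{\otimes m}]$ is the unique stationary distribution of $\mathbf E[K_x^{\otimes m}]$. The entries of this matrix are polynomials in $q$, so every moment of $\mu$ is a rational function of $q$ on $(0,1)$.

## IV. Moment, Entropy and Contraction Analysis

This section shows that long products of the matrices $K_x$ carry much entropy and contract slowly.

In Lemmas 2–7 and Theorem 3 we assume $\theta,q\in[\kappa,1-\kappa]$. Positive constants $c,C$ depend only on $\kappa$, whereas $c_n,C_n$ may depend on $n,\theta,q$. All may change from line to line. We take $n$ large in terms of $\kappa$, and then the length $T$ defined below large in terms of $n,\theta,q$.

### A. Rounds, Windows and Particles

Cut the product (4) immediately to the left of every lossless factor. This gives $FG_1G_2\cdots$, where $F$ is a possibly empty product of lossy factors. We call the $G_i$ *rounds*. They are i.i.d., independent of $F$, and have geometrically distributed lengths.

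A round maps into the span of the nodes, so we regard it both as a word and as an $n\times n$ matrix. Put $\zeta=\lim_kG_1\cdots G_k\mathbf 1$. Then $\zeta$ is distributed as $K_{\mathbf 1}K_xa_\infty$ with $x$ independent of $a_\infty$. Moreover,

$$
\mu\text{ is the law of }f_0\zeta,\qquad f_0=(N_j^TF)|_{\text{nodes}},\tag{5}
$$

where $f_0$ is independent of $\zeta$ and takes countably many values.

A *$T$-window* is a product of rounds, read until their total length exceeds $T$. It has the form

$$
W=K_{\mathbf 1}K_{x_T}\cdots K_{x_1}F',\tag{6}
$$

where $x_1,\dots,x_T$ are independent delivery vectors and $F'$ is an independent copy of $F$.

Given the deliveries, we view $K_x$ as the transition matrix of a particle. In the first half of a step, a particle at $N_j$ moves to $B_j$ with probability $1-\theta$. In the second half, a particle at $B_j$ moves to $N_{j+1}$ if link $j$ delivers. Unroll the ring and assign positions

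$$
\varphi(N_j)=j,\qquad \varphi(B_j)=j+\gamma,\qquad \gamma=\frac{\theta q}{1-\theta+\theta q}.
$$

Set $v=q(1-\gamma)$, so that also $v=(1-\theta)(\gamma+v)$. These are the mean displacements from a buffer and from a node. Hence, with random deliveries, $\varphi(X_t)-vt$ is a martingale for a particle $X_t$.

Call a function on a cyclically ordered set *unimodal* if all its upper level sets are arcs. Part (a) of the next lemma is a form of the Karlin–McGregor formula [16].

**Lemma 1.** *Let $n\ge3$, and let $M$ be a product of $t$ matrices $K_x$.*

*(a) Let $\alpha,\beta$ be sets of sites of the same odd size, listed in cyclic order. The minor $\det M[\beta,\alpha]$ is the probability that independent particles started at $\alpha$ end at $\beta$ without colliding after any half step.*

*(b) Let $f$ be unimodal on the sites, with its maximum and minimum attained at nodes. Then $fM$ is unimodal. There is a triple $\beta$ of nodes, depending only on $f$, such that for every triple $\alpha$ of nodes*

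$$
\operatorname{osc}\big((fM)|_{\rm nodes}\big)\ge\det M[\beta,\alpha]\,\operatorname{osc}f.\tag{7}
$$

*In particular, the left side is at least $\theta^{3t}\operatorname{osc}f$.*

*Proof.* Each half step is a product of elementary matrices, acting on disjoint pairs of sites, that move a fraction of the mass at one site to the next site.

Apply such a matrix to the exterior product of a cyclically ordered list of unit vectors. If the source site is in the list, it is either kept or replaced by its successor, with the particle's probabilities. Replacement gives zero if the successor is occupied. Otherwise it preserves cyclic order, and cyclic permutations of an odd number of terms are even. This proves (a).

On row vectors, an elementary matrix replaces one entry by a convex combination of itself and the next. This preserves unimodality.

For (7), normalize $f$ to have minimum $0$ and maximum $1$. Let $\beta$ consist of a minimizing node, a maximizing node and a third node. Let $f'$ be the indicator of the open arc between the first two that contains the third. The points $(f(i),f'(i))$ run in order around the boundary of the unit square. Hence all cyclically ordered $3\times3$ minors of the matrix with rows $\mathbf 1^T,f,f'$ have the same weak sign, and the minor at $\beta$ has modulus one.

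By (a) and the Cauchy–Binet formula, the minor at $\alpha$ of the matrix with rows $\mathbf 1^T,fM,f'M$ has modulus at least $\det M[\beta,\alpha]$. That modulus is twice the area of a triangle contained in a rectangle with sides $\operatorname{osc}((fM)|_{\rm nodes})$ and $1$. This gives (7). For the last claim, take $\alpha=\beta$ and let the particles stay where they are. ∎

A unimodal function on the nodes extends to the sites by $f(B_j)=f(N_{j+1})$. Thus rounds preserve the class of nonconstant unimodal functions on the nodes. By Lemma 1, $f_0$ in (5) belongs to this class.

### B. Second Moment Analysis

We first bound the second moment per node uniformly in $n$.

**Lemma 2.** *For any initial state independent of the subsequent deliveries, and $T\ge n^2$,*

$$
\sum_{t=0}^T\mathbf E\|a_t\|_2^2\le CnT.
$$

*In particular, $\mathbf E\|a_\infty\|_2^2\le Cn$.*

*Proof.* Start two particles from the distribution $a_0/n$, independently given $a_0$ and the deliveries. The probability that they occupy the same node at time $t$ is $\pi_t=n^{-2}\sum_j\mathbf Ez_j[t]^2$. The difference $D_t$ of their positions is a martingale with increments of modulus at most one.

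Let $\Lambda$ be the $n$-periodic function equal to $d(n-d)$ on $[0,n]$. Then $\Lambda(d)+d^2$ is convex and piecewise linear, and its slope jumps by $2n$ at multiples of $n$. When the particles share a node, the conditional mean of $|D_{t+1}-D_t|$ is at least $2\theta(1-\theta)\gamma$. Therefore

$$
\mathbf E\Lambda(D_{t+1})-\mathbf E\Lambda(D_t)\ge cn\pi_t-1.
$$

Summing over $t\le T+1$ and using $0\le\Lambda\le n^2/4$ gives the bound for the node coordinates. For the buffers, (1) gives $q\,\mathbf Eb_j[t]^2\le\mathbf Ez_{j+1}[t+1]^2$. The last claim follows by starting in stationarity. ∎

**Lemma 3.** *For every complex row vector $\eta$, $\ \Pr\{|\eta\zeta|\ge c\|\eta\|_\infty/n\}\ge c$.*

*Proof.* Passing to the real or imaginary part, assume that $\eta$ is real. If consecutive entries always differ by less than $\|\eta\|_\infty/(2n)$, then $|\eta\zeta|\ge n\|\eta\|_\infty/2$.

Otherwise $|\eta_{j+2}-\eta_{j+1}|\ge\|\eta\|_\infty/(2n)$ for some $j$. Write $\zeta=K_{\mathbf 1}K_xa_\infty$. Rotation invariance and Lemma 2 give $\mathbf Eu_j\ge1-\theta$ and $\mathbf Eu_j^2\le C$. By the Paley–Zygmund inequality, $u_j\ge c$ with probability at least $c$.

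On that event, (3) shows that flipping $x_j$ changes $\eta\zeta$ by at least $c\|\eta\|_\infty/n$. One of the two values therefore has at least half this modulus, and it has conditional probability at least $\kappa$. ∎

### C. First Moment Analysis and Entropy

We next show that a window retains a fixed fraction of the entropy of its $nT$ delivery indicators, even after its entries are rounded. Define

$$
s_0=\lceil n^{-5/4}T\rceil,\qquad s_1=\lceil7T\log(1/\theta)\rceil.
$$

For a partition $Q$ of $\mathbb R^{n\times n}$, let $Q(W)$ be the cell containing $W$.

**Lemma 4.** *If $W$ is a $T$-window and $Q$ is a grid of cubes of side $2^{-s_1}$, then $H(Q(W))\ge cnT$.*

*Proof.* In the notation of (6), let $a_0=F'\mathbf 1$, where $\mathbf 1$ puts unit mass on each node, and let $a_t=K_{x_t}a_{t-1}$. These states have rotation invariant laws, so $\mathbf Eu_j\in[1-\theta,1]$ at all times. By Lemma 2, at least half of the even $t\in[2,T]$ satisfy $\mathbf E\|a_t\|_2^2\le Cn$.

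Fix such a $t$, and put $X=(x_{t-1},x_t)\in\{0,1\}^{2n}$. By the chain rule for mutual information, it suffices to prove

$$
I\big(X;Q(W)\mid x_{t+1},\dots,x_T\big)\ge cn.\tag{8}
$$

Condition on $x_{t+1},\dots,x_T$, which are independent of $(X,a_t)$. Then $W\mathbf 1=Va_t$, where $V=K_{\mathbf 1}K_{x_T}\cdots K_{x_{t+1}}$ is fixed.

We first find many directions that $V$ does not erase. Let $k\in\{n-1,n\}$ be odd. Applying Lemma 1(a) to $k$ particles that stay at their nodes, the product of the $k$ largest singular values of $V$ is at least $\theta^{n(T+1)}$. Each is at most $\sqrt{2n}$, and $k-\lceil3n/4\rceil+1\ge n/5$. Hence the largest $\lceil3n/4\rceil$ singular values are all at least

$$
\theta^{5(T+1)}(2n)^{-5/2}\ge\theta^{6T}.
$$

Let $\mathcal R_1$ be the span of the corresponding right singular vectors, written as rows.

Next we find many directions in which $a_t$ is correlated with $X$. Let $\Sigma=\operatorname{Cov}(a_t,X)$, $g_j=N_{j+1}-B_j$ and $\bar K=\mathbf EK_x$. By (1), the columns of $\Sigma$ are the vectors $g_j$ and $\bar Kg_j$, multiplied by factors $q(1-q)\mathbf Eu_j\ge c$. Also,

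$$
\bar Kg_j=(1-\theta)(N_{j+2}-N_{j+1})+(1-q)\big(g_j-(1-\theta)g_{j+1}\big).
$$

It follows that every row vector $\eta$ satisfies

$$
\|\eta\Sigma\|_2^2\ge c\sum_i(\eta_{i+1}-\eta_i)^2,
$$

where $i$ runs over the $2n$ sites. Thus $\|\eta\Sigma\|_2\ge c\|\eta\|_2$ on the real span $\mathcal R_2$ of the Fourier modes with frequency of modulus in $[\pi/4,\pi]$. The codimension of $\mathcal R_2$ is at most $n/2+1$, so $\dim(\mathcal R_1\cap\mathcal R_2)\ge n/5$.

Let the rows of $R$ be an orthonormal basis of this intersection. The nuclear norm (the sum of the singular values) then satisfies $\|R\Sigma\|_*\ge cn$. Moreover, $R=R'V$ with $\|R'\|\le\theta^{-6T}$. The cell $Q(W)$ determines $W\mathbf 1$ to within $n^{3/2}\theta^{7T}$, so some function $Y$ of $Q(W)$ satisfies $\|Y-Ra_t\|_2\le1$.

Put $m=\mathbf E[X\mid Q(W)]-\mathbf EX$. Since $\mathbf E[Y(X-\mathbf EX)^T]=\mathbf E[Ym^T]$,

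$$
cn\le\|R\Sigma\|_*\le\sqrt{2n}+\big(\mathbf E\|Y\|_2^2\big)^{1/2}\big(\mathbf E\|m\|_2^2\big)^{1/2}.
$$

As $\mathbf E\|Y\|_2^2\le Cn$, we obtain $\mathbf E\|m\|_2^2\ge cn$. Finally, independence of the coordinates of $X$ and Pinsker's inequality give

$$
I(X;Q(W))\ge\sum_iI(X_i;Q(W))\ge2\,\mathbf E\|m\|_2^2.
$$

This proves (8). ∎

The entropy bound yields pairs of windows whose matrices differ at prescribed scales. Below, $\|\cdot\|_{\max}$ is the largest modulus of an entry.

**Lemma 5.** *For every integer $s\in[s_0,s_1)$ there is an exchangeable pair $(W,W')$ of $T$-windows with $\|W'-W\|_{\max}\le2^{-s}$ such that the probabilities*

$$
p_s=\Pr\{\|W'-W\|_{\max}\ge2^{-s}/(4n^4)\}
$$

*satisfy $\sum_sp_s\ge cT/n$.*

*Proof.* For $s_0\le s\le s_1$, let $Q_s$ be a grid of side $2^{-s}$. Shift these grids uniformly and independently. Let $\mathcal G_s$ record the shifts of $Q_{s_0},\dots,Q_s$ and the cells of $W$ in them. At scale $s$, take the words $W,W'$ conditionally i.i.d. given $\mathcal G_s$.

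The grid $Q_{s+1}$ separates two given matrices at distance $d$ with probability at most $n^22^{s+1}d$. It therefore separates $W$ and $W'$ with probability at most $p_s+1/(2n^2)$. A cell of $Q_s$ meets at most $3^{n^2}$ cells of $Q_{s+1}$. Fano's inequality, with $Q_{s+1}(W')$ as the estimator, gives

$$
H\big(Q_{s+1}(W)\mid\mathcal G_s,\text{ all shifts}\big)\le2+2n^2p_s.
$$

By Lemma 4 and the chain rule,

$$
cnT\le n^2(s_0+1)+2s_1+2n^2\sum_sp_s.
$$

The first two terms on the right are at most $Cn^{3/4}T$, and the claim follows. ∎

### D. Contraction Analysis

**Lemma 6.** *For every nonconstant unimodal $f$ on the nodes, a $T$-window $W$ satisfies*

$$
\Pr\big\{\operatorname{osc}(fW)<2^{-n^{-4/3}T}\operatorname{osc}f\big\}\le e^{-c_n\sqrt T}.
$$

*Proof.* Start three particles at the nodes $0,\lfloor n/3\rfloor,\lfloor2n/3\rfloor$. By Lemma 1, it suffices to show that, for all but an $e^{-c_n\sqrt T}$ probability of windows, they reach a prescribed triple $\beta$ of nodes without collision with conditional probability at least $2^{-n^{-4/3}T}$. To *freeze* a particle means to require that it never leave a node. This has probability at least $\theta$ per step.

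First consider one particle over a block of $t_0=\lceil n^{1.6}\rceil$ steps, and put $D_t=\varphi(X_t)-\varphi(X_0)-vt$. For a sign $\sigma$, consider the event

$$
\max_{t\le t_0}|D_t|\le2n^{0.9},\qquad \sigma D_{t_0}\ge1.\tag{9}
$$

Tilt the probability of leaving a node to $1-\theta+\sigma n^{-0.7}$. Under the tilted law, with random deliveries, $D_t$ is a martingale with bounded increments plus $\sigma n^{-0.7}(\gamma+v)L_t$. Here $L_t$ counts steps begun at a node, and $c\le\gamma+v\le1$. Each step ends at a node with conditional probability at least $q$. The log-likelihood ratio of the tilted law to the original one has increments $O(n^{-0.7})$, with conditional means $O(n^{-1.4})$.

By Azuma's inequality, the following hold together with tilted probability at least $1-e^{-cn^{0.1}}$:

- the martingale stays within $n^{0.85}$ of zero;
- $L_{t_0}\ge qt_0/2$;
- the log-likelihood ratio is at most $Cn^{0.2}$.

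The first two imply (9). Call the block *good* if, given its deliveries, the three conditions hold with tilted probability at least $1/2$ for every starting site and both signs. By Markov's inequality and a union bound, a block is bad with probability at most $n^{-2}$. In a good block, (9) has original conditional probability at least $2^{-Cn^{0.2}}$.

Now freeze the three particles during $F'$. Divide the next $T$ steps into as many blocks as possible while leaving a final stretch of at least $\sqrt T$ steps. Give each particle a reference point that starts at its position, moves at speed $v$ in good blocks, and rests in bad blocks. In bad blocks freeze the particles. In good blocks impose (9), with $\sigma$ pointing toward the reference point.

A run of bad blocks moves a particle by less than one. By induction, each particle is within $2n^{0.9}$ of its reference point after each good block, and within $4n^{0.9}+2$ throughout. Hence there is no collision.

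Three particles on distinct nodes can reach any triple of nodes through at most $C_n$ moves of one particle to a vacant next node. In the final stretch, freeze the particles until a run of $C_n+1$ lossless steps occurs. Use this run to bring them to $\beta$, and freeze them again.

Except with probability $e^{-c_n\sqrt T}$, such a run exists, $F'$ has length at most $\sqrt T$, and at most a fraction $2n^{-2}$ of the blocks are bad. The trajectories just described then have total probability $2^{-J}$, where

$$
J\le Cn^{0.2}T/t_0+Cn^{-2}T+C(\sqrt T+t_0)\le n^{-4/3}T.\qquad∎
$$

## V. Regularity of the Limiting Distribution

### A. Atoms and Singularity

**Theorem 1.** *For $n\ge3$ and $\theta,q\in(0,1)$, the distribution $\mu$ has no atoms.*

*Proof.* By (5), it suffices to treat $f\zeta$ for nonconstant unimodal $f$. Since $\zeta$ has mass $n$, normalizing $f$ to have minimum $0$ and maximum $1$ does not change the sizes of atoms. The normalized vectors form a compact set, and $\Pr\{f\zeta=t\}$ is upper semicontinuous in $(f,t)$. Its supremum $p$ is therefore attained at some $(f,t)$.

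Suppose that $p>0$. For each $k$, $p$ is the average of $\Pr\{fM\zeta=t\}$ over the words $M$ of $k$ rounds. By Lemma 1 every term is at most $p$, so every term equals $p$.

Take $M=K_{\mathbf 1}K_xP^k$. As $k\to\infty$, $P^k\zeta\to\mathbf 1$ uniformly, so $t=fK_{\mathbf 1}K_x\mathbf 1$ for every $x$. By (3), $f$ is constant, a contradiction. ∎

**Theorem 2.** *Fix $n\ge3$ and $\theta\in(0,1)$. Then $\mu$ is carried by a set whose Hausdorff dimension tends to zero as $q\to0$ and as $q\to1$. If $1-q\le n^{-3}$, this dimension is at most $C(\theta)n^3h(q)$.*

*Proof.* Suppose that a product of $t$ random steps has $\delta\le2^{-g}$ with probability at least $p$, where $g,p>0$. Fix $\epsilon\in(0,pg)$. By the law of large numbers, almost surely for all large $k$, the first $kt$ factors of (4) form a word that has probability at least $2^{-k(tnh(q)+\epsilon)}$ and satisfies $\delta\le2^{-k(pg-\epsilon)}$.

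There are at most $2^{k(tnh(q)+\epsilon)}$ such words. Each confines a given coordinate of $a_\infty$ to an interval of length at most $2n\,2^{-k(pg-\epsilon)}$. Letting $\epsilon\to0$, we find that $\mu$ is carried by a set of dimension at most

$$
\frac{tn\,h(q)}{pg}.\tag{10}
$$

By (2) and Parseval's identity, $\delta(P^k)^2\le\sum_{m\ne0}|\lambda_m|^{2k}$. Hence $\delta(K_{\mathbf 1}^t)\le1/2$ for some $t\le C(\theta)n^2$. Taking $g=1$ and $p=q^{nt}$ in (10) proves the claims near $q=1$.

For $q\le1/2$, let $b=\lceil1/q\rceil$ and take $n$ consecutive periods of $2b$ steps. Require that link $n$ never deliver, and that each link $i<n$ deliver during the second half of period $i$. This event has probability at least some $p>0$ depending only on $n$.

On this event, a particle from any site ends at $B_n$ unless it stays at some node $i$ throughout the first half of period $i$. Thus $\delta\le n\theta^b$. With $t=2bn$ and $g=b\log(1/\theta)-\log n$, the bound (10) tends to zero as $q\to0$. ∎

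### B. Absolute Continuity

Fix a scale $r>0$, and define the *level* of a nonconstant row vector by

$$
\operatorname{lev}f=\log(\operatorname{osc}f/r).
$$

The next lemma supplies a short word which, placed before a window, makes exchanging $W$ and $W'$ change the output by about $r$.

**Lemma 7.** *There is $L_1>0$, depending on $n,\theta,q$, such that for each $L_2>L_1$ there is a finite set $\mathcal U$ of words of rounds, independent of $r,s,T$, with the following property. Let $\Delta=W'-W$ for the pair of Lemma 5 at scale $s$, and let $\zeta$ be independent of this pair. If $f$ is unimodal and $s+L_1\le\operatorname{lev}f\le s+L_2$, then some $U\in\mathcal U$ satisfies*

$$
\Pr\{1.2r\le|fU\Delta\zeta|\le1.8r\}\ge cp_s/\log n.
$$

*Proof.* Let $\omega_j=e^{2\pi ij/n}$ and $\lambda=\lambda_1$, so that $\omega P=\lambda\omega$. Write the first harmonic of $f$ as $\operatorname{Re}(A\omega)$.

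We have $A\ne0$. Indeed, the set where $f$ exceeds its mean is a nonempty proper arc. Some first harmonic plus a constant is positive on this arc and negative elsewhere, and its inner product with $f$ minus its mean is positive. By compactness, $c_n\operatorname{osc}f\le|A|\le2\operatorname{osc}f$. Thus, by (2),

$$
fP^k=\text{constant}+\operatorname{Re}(A\lambda^k\omega)+|A||\lambda|^ke_k,\tag{11}
$$

where $\|e_k\|_\infty\to0$ uniformly in $f$.

Choose $x$ uniformly in $\{0,1\}^n$, and put $Z=2^s\omega K_{\mathbf 1}K_x\Delta\zeta$. Then $|Z|\le n^2$. Suppose that an entry in row $j$ of $\Delta$ has modulus at least $2^{-s}/(4n^4)$. By (3), flipping $x_j$ changes an entry of $\omega K_{\mathbf 1}K_x\Delta$ by at least $c2^{-s}n^{-5}$. For at least half of all $x$, that entry has at least half this modulus. Lemma 3 now gives

$$
\Pr\{n^{-7}\le|Z|\le n^2\}\ge cp_s.\tag{12}
$$

Let $\rho_k=2^{-s}|A||\lambda|^k/r$ and $\mathcal K=\{k\ge0:n^{-3}\le\rho_k\le n^8\}$. By (2), $-\log|\lambda|$ is of order $n^{-2}$ and $\arg\lambda$ is of order $n^{-1}$. In particular, $|\mathcal K|\le Cn^2\log n$.

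Since $\rho_0\ge c_n2^{L_1}$, we can choose $L_1$ so that $\rho_0>n^8$ and $n^{10}\|e_k\|_\infty\le0.1$ on $\mathcal K$. The elements of $\mathcal K$ are bounded in terms of $L_2$ and $n$. Hence the words $U=P^kK_{\mathbf 1}K_x$, $k\in\mathcal K$, lie in a fixed finite set $\mathcal U$.

The columns of $\Delta$ sum to zero, so the constant in (11) contributes nothing. Therefore $fU\Delta\zeta/r$ is within $0.1$ of

$$
\rho_k|Z|\cos\big(k\arg\lambda+\arg(AZ)\big).
$$

On the event in (12), the integers $k$ with $1.5\le\rho_k|Z|\le1.7$ form an interval in $\mathcal K$ of length at least $cn^2$. For a fraction at least $c$ of them, the cosine has modulus at least $0.9$. Averaging over $x$ and $k\in\mathcal K$ produces the required $U$. ∎

We can now combine the estimates. Roughly, Lemma 5 provides $cT/n$ usable scales, and by Lemma 6 one window uses up at most $n^{-4/3}T$ of them. Each window length therefore provides of order $n^{1/3}/\log n$ useful exchanges.

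**Theorem 3.** *For every $\kappa\in(0,1/2)$ there is $n_0(\kappa)$ such that $\mu$ is absolutely continuous for all $n\ge n_0(\kappa)$ and all $\theta,q\in[\kappa,1-\kappa]$.*

*Proof.* By (5), it suffices to treat the law $\mu_0$ of $f_0\zeta$ for a fixed nonconstant unimodal $f_0$.

Let $\Phi$ be a function whose Fourier transform is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\Phi_\ell(t)=2^\ell\Phi(2^\ell t)$ and $\Psi_\ell=\Phi_\ell-\Phi_{\ell-1}$. We will show that

$$
\|\Psi_\ell*\mu_0\|_1\le C\ell^{-2}\quad\text{for all large }\ell.\tag{13}
$$

Then $\Phi_\ell*\mu_0$ converges in $L^1$. Since it also converges weakly to $\mu_0$, the theorem follows. Fix a large $\ell$, and set $r=2^{-\ell}$.

*Step 1: Choice of constants.* As rounds are multiplied onto the right of a nonconstant unimodal vector, its level never increases. By Lemma 1, a round of length $t$ lowers the level by at most $3t\log(1/\theta)$. A sufficiently long run of rounds equal to $P$ lowers it by more than one. Hence the expected number of rounds begun with the level in any given unit interval is at most $C_n$.

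Sum over the unit intervals above a threshold, and use the geometric tail of the round length. This shows that the first passage below the threshold overshoots it by more than $y$ with probability at most $C_ne^{-c_ny}$, uniformly over starting vectors above the threshold.

Take $L_1$ from Lemma 7. Choose $L_2$ so that the overshoot exceeds $L_2-L_1$ with probability at most $1/2$. Choose $k_1$ with $\delta(P^{k_1})\le2^{-L_2}/(20n^2)$. A *spacer* $S$ is a product of rounds, read until the last $k_1$ of them equal $P$. Its length has an exponential tail.

*Step 2: Choice of target scales.* We use the window lengths

$$
T=\lfloor\ell n^{-2i}\rfloor,\qquad 1\le i\le\frac{\log\ell}{4\log n},
$$

all of which are at least $\sqrt\ell-1$. For each $T$, cover $[s_0,s_1)$ by consecutive intervals $I$ of $w=\lceil n^{-4/3}T\rceil$ integers. Let $p_I$ be the average of $p_s$ over $I$, with $p_s=0$ for $s\ge s_1$.

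There are at most $Cn^{4/3}$ intervals, and Lemma 5 gives $\sum_Ip_I\ge cn^{1/3}$. Discard those with $p_I<n^{-2}$. Then keep only the best residue class of the original indices modulo four. The retained intervals still satisfy

$$
\sum_Ip_I\ge cn^{1/3}\quad\text{for each }T.\tag{14}
$$

In a retained interval, at least $wp_I/2$ integers satisfy $p_s\ge p_I/2$. Select at least $c_n\sqrt T$ of them, at mutual distances at least $\sqrt T$, and call them *targets*.

Order all retained intervals, for all $T$, from highest to lowest. Every later interval lies at least $3w$ below the current one. For equal $T$ this holds by construction. For the next window length it follows from $CT/n^2\le s_0-3w$.

*Step 3: Reading the product.* Read independent rounds, and let $f$ denote $f_0$ times the product read so far. Treat the intervals in order, and the targets within each interval in decreasing order. At a target $s$, proceed as follows.

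1. If already $\operatorname{lev}f\le s+L_2$, abort. Otherwise read rounds until $\operatorname{lev}f\le s+L_2$.
2. If now $\operatorname{lev}f\ge s+L_1$, take the word $U$ given by Lemma 7 for this $f$, and read as many rounds as $U$ contains.
3. If these rounds spell $U$, draw a fresh pair $(W,W')$ at scale $s$. Append $W$ and then a fresh spacer $S$ to the product, and go to the next interval.
4. In all other cases go to the next target of the interval. Abort if there is none.

The procedure stops on an abort or after the last interval.

An abort is unlikely. For large $\ell$, the initial level $\ell+\log\operatorname{osc}f_0$ exceeds the first target by more than $L_2$. Each target that is tried leads to a window with conditional probability at least $c_n$, since $\mathcal U$ is finite. So an interval runs out of targets with probability at most $e^{-c_n\sqrt T}$.

To miss the next target in the same interval, the overshoot and a bounded number of rounds must together lower the level by $\sqrt T$. This also has probability at most $e^{-c_n\sqrt T}$. After a window at target $s$, Lemma 6 and the tail of the spacer length show that the level is at least $s-2w$, except with probability $e^{-c_n\sqrt T}$. This exceeds the next target by more than $L_2$. There are at most $C\ell$ targets, so

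$$
\Pr\{\text{abort}\}\le e^{-c_n\ell^{1/4}}.\tag{15}
$$

*Step 4: Active windows.* For a window drawn in Step 3, let $f$ be the vector just before $U$, and put $\eta=fU\Delta$. Call the window *active* if

$$
1.1r\le|\eta S\mathbf 1|\le1.9r.
$$

This condition is symmetric in $W$ and $W'$.

We have $\|\eta\|_\infty\le n2^{L_2}r$. By the choice of $k_1$, replacing $\mathbf 1$ by any nonnegative vector of mass $n$ changes $\eta S\mathbf 1$ by at most $0.1r$. Since $S\zeta$ is distributed as $\zeta$, Lemma 7 shows that a window in interval $I$ is active with conditional probability at least $cp_I/\log n$.

Let $\nu$ be the number of active windows. Conditioning successively on the intervals and using (14), we get

$$
\mathbf E\big[0.98^{\nu};\text{ no abort}\big]
\le\prod_I\Big(1-\frac{cp_I}{\log n}\Big)
\le\ell^{-cn^{1/3}/\log^2n}\le\ell^{-2},\tag{16}
$$

provided that $n_0$ is large enough.

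*Step 5: Exchanging windows.* Let $M$ be the product when the procedure stops. Toss independent fair coins $\epsilon_1,\dots,\epsilon_\nu\in\{0,1\}$. Obtain $\tilde M$ from $M$ by replacing the $i$th active $W$ with its partner $W'$ when $\epsilon_i=1$. Let $\zeta$ be independent of everything so far.

We claim that $\tilde M\zeta$ is distributed as $\zeta$. Build $\tilde M$ in pieces, each either one round or a window with its spacer, tossing each coin as its window is drawn. The pair $(W,W')$ is exchangeable and independent of $S$, and activity is symmetric. Hence the exchange does not alter the conditional law of a piece.

Given the past, each piece is therefore distributed as a product of fresh rounds up to a stopping time. Multiplication by such a product preserves the law of $\zeta$. For bounded measurable $g$, the function $A\mapsto\mathbf Eg(A\zeta)$, evaluated at the partial products of $\tilde M$, is thus a bounded martingale. Optional stopping proves the claim.

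Expand $\tilde M-M$ as a telescoping sum, with original factors on the left and exchanged factors on the right:

$$
f_0\tilde M\zeta=f_0M\zeta+\sum_{i=1}^\nu\epsilon_i\,\eta_iS_i\tilde M_i\zeta.
$$

Here $\tilde M_i$ is the part of $\tilde M$ after the spacer $S_i$. Let $M_i$ be the corresponding part of $M$, and put $d_i=\eta_iS_iM_i\zeta$. By Step 4, $r\le|d_i|\le2r$.

Every target is at least $c_n\sqrt\ell$, and $\nu\le C_n\log\ell$. Telescoping again gives $\|(\tilde M_i-M_i)\zeta\|_1\le\nu n^22^{-c_n\sqrt\ell}$. Consequently,

$$
\Big|f_0\tilde M\zeta-f_0M\zeta-\sum_{i=1}^\nu\epsilon_id_i\Big|\le re^{-c_n\sqrt\ell}.\tag{17}
$$

*Step 6: Smoothing.* The procedure of Step 3 does not use the coins. Condition on everything else, which fixes $f_0M\zeta$, $\nu$ and the $d_i$. Let $g$ be the convolution of $\Psi_0$ with the law of $\sum_i\epsilon_id_i/r$. Then

$$
\hat g(\xi)=\hat\Psi_0(\xi)\prod_{m=1}^\nu\frac{1+e^{-i\xi d_m/r}}2.
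$$

The function $\hat\Psi_0$ is supported in $1/2\le|\xi|\le2$. There, each factor in the product has modulus at most $\cos(1/4)<0.97$ and derivative of modulus at most one. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$
\|g\|_1\le C\big(\|\hat g\|_2+\|\hat g'\|_2\big)\le C(\nu+1)\,0.97^{\nu}\le C\,0.98^{\nu}.
$$

Translating $\Psi_\ell$ by $t$ changes it by at most $C|t|/r$ in $L^1$. We now rescale by $r$, apply (17), and average over the conditioning. Since $f_0\tilde M\zeta$ has law $\mu_0$,

$$
\|\Psi_\ell*\mu_0\|_1\le C\,\mathbf E[0.98^\nu]+Ce^{-c_n\sqrt\ell}.
$$

Together with (15) and (16), this proves (13). ∎

## VI. Concluding Remarks

On a large directed ring with reliable self-loops, the denominator variable of running-sum ratio consensus has a singular limiting distribution when links are almost always available or almost never available. For intermediate reliabilities it has a density. The first and second moments do not display this change, but they provide the entropy estimate from which it follows.

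We have not computed $n_0$, located the transitions, or shown that there are exactly two. The proof of absolute continuity uses the cyclic order of the sites through Lemma 1. General graphs and self-packet drops, which destroy that order, remain open.
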